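# Echo State Property under Ergodic Input: A Short Proof of the 0–1 Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A driven system has the echo state property with respect to an input when that input admits exactly one entire solution. Manjunath and Jaeger proved that, for a continuous system on a compact metric state space and a stationary ergodic input, this happens with probability zero or one. Their proof analyses a set-valued stochastic process and applies Birkhoff's ergodic theorem. Here we give a short, self-contained proof that needs neither. Entire solutions are the zeros of a continuous function on a compact space of sequences, so the inputs with exactly one solution form a measurable set. This set is shift-invariant, and the law follows. The state space is compact metric as before, and the update map is continuous in the state. The dependence on the input need only be measurable.

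**Keywords.** Echo state property, Reservoir computing, Driven dynamical systems, Ergodic processes, Zero-one law.

## 1 Introduction

This article gives a simpler proof of the main result of (Manjunath et al., 2013), the 0–1 law for the echo state property (ESP). We describe first the result and then the method.

The *result* belongs to reservoir computing, where a recurrent network is useful only if its state is determined by the input it has received. The ESP expresses this requirement. It was first defined for all inputs with values in a given set (Jaeger, 2001), and Manjunath and Jaeger made it a property of a single input sequence. Their Theorem 3.1 concerns a continuous map $g:U\times X\to X$, with $U$ a complete and $X$ a compact metric space. It states that a realization of a stationary ergodic input yields the ESP with probability 0 or 1. We prove this statement in full. Our hypotheses are slightly weaker: $U$ may be any measurable space, provided that $g$ is measurable in the input and continuous in the state.

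The *method* is to work with whole state sequences. The original proof follows, at each time, the set of states reachable from the infinite past. It must then relate these sets to solutions, treat them as random points of a space of compact sets, and average their behavior over time. None of this is needed. Shifting an input shifts its solutions, so their number does not change. The only real issue is whether "there is exactly one solution" defines an event. We settle this by writing the event in terms of countably many infima of explicit measurable functions.

The ingredients are classical, and our contribution is the short route through them. Solutions are viewed as fixed points in sequence space in (Grigoryeva et al., 2018; Manjunath et al., 2022). Summing one-step errors to measure how far a sequence is from being an orbit is familiar from state estimation, under the name *indeterminism* (Judd et al., 2001). Passing to a countable dense set is the standard way to handle functions that are measurable in one variable and continuous in the other (Himmelberg, 1975; Aliprantis et al., 2006, Chapter 18). Shift invariance has been observed for the related *echo index* (Ceni et al., 2020; Ashwin et al., 2023). We use no theorem from these works.

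Section 2 fixes the definitions. Section 3 contains the whole proof, followed by a comparison with earlier work. Appendix A recalls why the definition of ergodicity in (Manjunath et al., 2013) implies the usual one.

## 2 The Echo State Property for a single input

Throughout, $(X,d)$ is a nonempty compact metric space and $U$ is a measurable space. A *driven system* is a map $g:U\times X\to X$ such that $g(v,\cdot)$ is continuous for each $v\in U$ and $g(\cdot,z)$ is Borel measurable for each $z\in X$. Every input-driven system in the sense of (Manjunath et al., 2013) is of this kind, when $U$ is given its Borel sigma-field.

**Definition 2.1.** (cf. (Manjunath et al., 2013, Definition 2.2).) A sequence $x\in X^{\mathbb Z}$ is an *entire solution* for the input $u\in U^{\mathbb Z}$ if $x_{n+1}=g(u_n,x_n)$ for all $n\in\mathbb Z$. The system $g$ has the *ESP w.r.t.* $u$ if $u$ has exactly one entire solution.

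We give $U^{\mathbb Z}$ the product sigma-field. We give $X^{\mathbb Z}$ the product topology, which is compact and is induced by the metric

$$D(x,y):=\sum_{n\in\mathbb Z}2^{-|n|}\,d(x_n,y_n).$$

On both spaces $\sigma$ denotes the shift, $(\sigma x)_n:=x_{n+1}$.

## 3 A short proof of the 0–1 law

*Ergodic processes* (e.g., (Walters, 1982)): Let $\xi=\{\xi_n\}_{n\in\mathbb Z}$ be a $U$-valued process on $(\Omega,\mathcal F,P)$, and let $\mu:=P\circ\xi^{-1}$ be its law on $U^{\mathbb Z}$. The process is *stationary* if $\sigma$ preserves $\mu$. It is *ergodic* if, in addition, every measurable set $E$ with $\sigma^{-1}(E)=E$ has $\mu(E)\in\{0,1\}$.

The set we care about is

$$E:=\{u\in U^{\mathbb Z}: g\text{ has the ESP w.r.t. }u\}.$$

**Lemma 3.1.** *For every driven system $g$, the set $E$ is measurable.*

**Proof.** For $u\in U^{\mathbb Z}$ and $x\in X^{\mathbb Z}$ put

$$r(u,x):=\sum_{n\in\mathbb Z}2^{-|n|}\,d\big(x_{n+1},\,g(u_n,x_n)\big). \tag{1}$$

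The series converges uniformly because $X$ is bounded, so $r$ is measurable in $u$ and continuous in $x$. It is nonnegative, and it vanishes exactly when $x$ is an entire solution for $u$.

For $\epsilon\ge0$, let $F_\epsilon$ be the set of inputs that have entire solutions $x,y$ with $D(x,y)\ge\epsilon$. Choose a countable dense subset $Q_\epsilon$ of the compact metrizable space $\{(x,y):D(x,y)\ge\epsilon\}$. A nonnegative continuous function on a compact space has a zero if and only if its infimum over a dense subset is $0$. Hence, with $\inf\emptyset=\infty$,

$$F_\epsilon=\Big\{u:\ \inf_{(x,y)\in Q_\epsilon}\big(r(u,x)+r(u,y)\big)=0\Big\}. \tag{2}$$

A countable infimum of measurable functions is measurable, so $F_\epsilon$ is measurable. An input has at least one entire solution if and only if it lies in $F_0$, and at least two if and only if it lies in some $F_{1/k}$. Thus $E=F_0\setminus\bigcup_{k\ge1}F_{1/k}$ is measurable. ■

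**Theorem 3.1.** *Let $X$ be a compact metric space, and let $g:U\times X\to X$ be measurable in the input and continuous in the state. Let $\{\xi_n\}$ be a $U$-valued stationary ergodic process on $(\Omega,\mathcal F,P)$. Then*

$$\big\{\omega: g\text{ has the ESP w.r.t. }\{\xi_n(\omega)\}\big\}$$

*belongs to $\mathcal F$ and has probability $0$ or $1$.*

**Proof.** The set in question is $\xi^{-1}(E)$. By Lemma 3.1 it belongs to $\mathcal F$, and its probability is $\mu(E)$. The map $x\mapsto\sigma x$ is a bijection from the entire solutions for $u$ onto the entire solutions for $\sigma u$. Therefore $\sigma^{-1}(E)=E$, and ergodicity gives $\mu(E)\in\{0,1\}$. ■

### 3.1 Some remarks on the proof and on earlier work

The proof is complete at this point. The following remarks are not part of it.

- *Existence of solutions.* Manjunath and Jaeger also phrase the ESP as "any two entire solutions coincide". This agrees with Definition 2.1, because an entire solution always exists. To see this from (1), choose $x_n$ arbitrarily for $n\le -j$ and follow the recursion from time $-j$ on. Then $r(u,x)\le2^{-j}\operatorname{diam}(X)$. Since $j\geq 1$ is arbitrary, the minimum of $r(u,\cdot)$ on the compact space $X^{\mathbb Z}$ is $0$.

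- *The original proof.* It starts from the *natural association* $X_n=\bigcap_{m<n}\phi(n,m,X)$, where $\phi(n,m,\cdot)$ is the evolution from time $m$ to time $n$. It shows that these sets are invariant and consist of the values of entire solutions (Proposition 2.2 and Lemma 2.1 there). It establishes measurability of $X_n$ for the Hausdorff metric, and of the test for being a singleton (Lemmas A.2 and A.3). It deduces that a derived process is ergodic (Lemmas A.1 and 3.1), and ends with Birkhoff's theorem and a monotonicity argument. Our proof uses none of these steps. Its only topological tools are that $X^{\mathbb Z}$ is compact, that compact metric spaces are separable, and that continuous functions on them attain their minima.

- *Later work.* We know of no other published proof of the law. The closest results relate the ESP to pullback attraction and state forgetting (Ceni et al., 2020; Ortega et al., 2025b), or study the continuity of set-valued solution maps (Manjunath, 2020; Ortega et al., 2025a). One could shorten the original argument along these lines, for example by characterizing the ESP through $\operatorname{diam}\phi(n,m,X)\to0$ as $m\to-\infty$ for every $n$. One would then have to prove both directions of that characterization, and afterwards the measurability of the diameters. Formula (2) applies directly to the definition of the ESP and needs no such intermediate description.

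- *Scope.* The sufficient conditions for tanh networks in Section 4 of (Manjunath et al., 2013) are independent of the 0–1 law, and we do not reprove them. We note that their Theorem 4.1(ii) fails as stated. For one neuron with $W^{in}=1$, $W=100$ and $u_n\equiv5$, its hypothesis reads $4-\ln2>\frac12\ln100$, which is true. But $\tanh(5+100z)-z$ alternates in sign at $z=-1,-\frac12,0,1$, so there are at least three constant entire solutions.

## 4 Conclusion

The 0–1 law for the ESP rests on two facts. The number of entire solutions is unchanged by a shift of the input. And on a compact metric state space, with an update map that is measurable in the input and continuous in the state, the inputs with exactly one solution form a measurable set. Both facts can be checked directly on state sequences, without attractors, set-valued processes or an ergodic theorem.

## A Appendix: The definition of ergodicity

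A *cylinder* is a set $\{u:u_l\in A_l,\dots,u_m\in A_m\}$ with measurable $A_i\subset U$. In (Manjunath et al., 2013) a stationary process is called ergodic if

$$\lim_{j\to\infty}\frac1j\sum_{k=1}^{j}\mu\big(A\cap\sigma^{-k}(B)\big)=\mu(A)\,\mu(B)\quad\text{for all cylinders }A,B. \tag{A-1}$$

(Their formula has a fixed offset in $k$, which does not affect the limit.) They quote the equivalence with the definition in Section 3 as a standard fact. We include the textbook proof (cf. (Walters, 1982, Chapter 1)) of the direction we need, to confirm that it requires no assumption on $U$.

**Lemma A.1.** *Suppose that $\sigma$ preserves $\mu$ and that (A-1) holds. Then every measurable $E$ with $\sigma^{-1}(E)=E$ has $\mu(E)\in\{0,1\}$.*

**Proof.** By additivity, (A-1) holds on the algebra of finite disjoint unions of cylinders. This algebra generates the product sigma-field, so for each $\delta>0$ it contains a set $A$ with $\mu(E\triangle A)<\delta$. Since $E=E\cap\sigma^{-k}(E)$ and $\sigma$ preserves $\mu$, we have $|\mu(E)-\mu(A\cap\sigma^{-k}(A))|\le2\delta$ for all $k$. Averaging over $k$ gives $|\mu(E)-\mu(A)^2|\le2\delta$, and hence $|\mu(E)-\mu(E)^2|\le4\delta$. As $\delta$ is arbitrary, $\mu(E)=\mu(E)^2$. ■
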